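# GPTQ-FH: Nearly Linear-Time Adaptive Rounding under the Full Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

GPTQ-2D rounds an $n\times n$ weight matrix with cubic work, provided that the Hessian is a single Kronecker product. True Hessians are not of this form, and their triangular factors have order $n^4$ entries. We present GPTQ-FH, which rounds under any positive semidefinite Hessian without factoring it. Its expected loss is within a factor $1+\varepsilon$ of full-Hessian GPTQ in random order, whenever the latter moves the weights by a bounded number of grid steps in mean square. The work is $\tilde O(rn^3)$ for any sum of $r$ Kronecker products and $\tilde O(Tn^2)$ for the Fisher matrix of $T$ calibration tokens. Up to logarithmic factors, this is the work of one Hessian–vector product, and it does not depend on the condition number. The algorithm makes $\tilde O(n)$ products with principal submatrices of the Hessian. We prove that this number is nearly optimal for general Hessians.

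## 1 Introduction

Let $x\in\mathbb R^N$ hold the $N=mn$ weights of a linear layer. Adaptive rounding seeks $z\in\mathbb Z^N$ with a small loss
$$
\|z-x\|_{\mathcal H}^2=(z-x)^\top\mathcal H\,(z-x),\tag{1}
$$
where $\mathcal H\succeq0$ is the Hessian of the KL divergence from the original model. GPTQ (Frantar et al., 2023) obtains its error feedback from an LDL decomposition. For the full Hessian of a square layer, this decomposition takes $O(n^6)$ work.

Practical methods therefore approximate $\mathcal H$. YAQA (Tseng et al., 2026) replaces it by one Kronecker product $H\otimes G$, and GPTQ-2D (Chen et al., 2026a) computes the resulting rounding with cubic work. The speedup relies on the LDL factor being a Kronecker product too. This generally fails for a sum of two products, and even for $H\otimes G+\lambda I$. The approximation can also be expensive: the best Kronecker feedback can lose a factor $n$ (Section 3.2).

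We show that, asymptotically, the approximation is unnecessary. GPTQ-FH matches the expected loss of full-Hessian GPTQ in random order within a factor $1+\varepsilon$. It likewise matches or beats GPTQ-2D with shuffled rows and columns, for every choice of Kronecker factors. We require only that the method we compare with has bounded mean squared displacement, as it must if its output fits a fixed bitwidth. The work is nearly cubic for every sum of a few Kronecker products. For the Fisher matrix itself, it is that of polylogarithmically many forward passes through the layer.

The key is that one quantity, $\operatorname{tr}\mathcal H^{1/2}$, controls both loss and work. Every random-order feedback has loss at least about $(\operatorname{tr}\mathcal H^{1/2})^2/N$. A damping $\mu$ slightly below $(\operatorname{tr}\mathcal H^{1/2}/N)^2$ is therefore harmless. We solve the damped linear systems with about $\operatorname{tr}\mathcal H^{1/2}/\sqrt\mu$ single-entry updates, which is nearly $N$. Finally, logarithmically many such solves can replace the $N$ feedback steps of GPTQ.

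## 2 Related Work

**Adaptive rounding and its loss.** GPTQ is Babai's nearest plane algorithm (Babai, 1986; Chen et al., 2026b; Birnick, 2026). QuIP (Chee et al., 2023) bounds its loss from above by a multiple of $(\operatorname{tr}\mathcal H^{1/2})^2/N$ for incoherent Hessians. Our Lemma 1 is a converse for random orders and needs no incoherence. Li (2026) describes the monotone limiting profile of GPTQ's pivots after a Haar rotation. We use a finite version of this monotonicity. Quantizing in a few groups and reoptimizing the remaining weights is the idea of incremental quantization (Zhou et al., 2017).

**Kronecker factors and beyond.** GPTQ-2D and FastKron (Birnick and Saab, 2026a) take cubic work for one Kronecker product. WaterKron (Birnick and Saab, 2026b) quantifies the loss caused by this approximation and optimizes the two factors. Its feedback remains a Kronecker product. DiscQuant (Chee et al., 2025) rounds against sampled gradients using discrepancy theory, with guarantees under eigenvalue decay. We know of no earlier method that attains GPTQ's loss with near-cubic work for general sums of Kronecker products.

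**Recursive preconditioning.** Our solver follows the regularized preconditioning chains of Dereziński and Sidford (2025), who also represent their preconditioners implicitly. They solve dense systems with $\tilde O(N^2)$ work under a weaker spectral condition than ours, but $N^2$ is quartic here. We use principal submatrices sampled by ridge leverage scores (Cohen et al., 2017) and lower the regularization gradually (Kapralov et al., 2014). Each level applies one scaled Newton step (Pan and Schreiber, 1991), in the manner of algebraic multilevel iteration (Axelsson and Vassilevski, 1989). Our lower bound adapts the Wishart conditioning idea of Braverman et al. (2020) to inverse Wishart matrices.

## 3 Preliminaries

This section defines error feedback (Section 3.1), the schemes we compare with (Section 3.2), and our access to the Hessian (Section 3.3). Throughout, $N\ge2$ and $\mathcal H\ne0$. Arithmetic is exact and the grid is unclipped.

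### 3.1 Error Feedback

Fix an order of the entries. A *feedback matrix* $F$ for this order has unit diagonal, and its other entries $F_{j,i}$ vanish unless $j$ comes after $i$. Entry $j$ is rounded from $y_j=x_j+\sum_{i\ne j}F_{j,i}e_i$ to an integer $z_j$, with error $e_j=z_j-y_j$. Thus $z-x=Fe$.

We treat two standard models together.

- In the *uniform model*, the entries of $x$ are independent with uniform fractional parts, and rounding is to nearest. We set $\sigma^2=1/12$.
- In the *worst-case model*, $x$ is arbitrary, and rounding is stochastic and unbiased. We set $\sigma^2=1/4$, the constant in Babai's bound.

In both models, each $e_j$ has mean zero and variance at most $\sigma^2$ given the earlier errors. If $F$ is chosen independently of $x$ and of the rounding coins, then
$$
\mathbb E\|z-x\|_{\mathcal H}^2\le\sigma^2\,\mathbb E\operatorname{tr}(F^\top\mathcal HF),\tag{2}
$$
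with equality in the uniform model.

For $A\succeq0$ and $i\notin S$, define the residual
$$
\operatorname{res}_A(i\mid S)=\min\{f^\top Af : f_i=1,\ \operatorname{supp}f\subseteq S\cup\{i\}\}.
$$
It is the squared distance from column $i$ of $A^{1/2}$ to the span of the columns in $S$. For $A\succ0$, the minimizer has $f_S=-A_{S,S}^{-1}A_{S,i}$. GPTQ takes this minimizer as column $i$ of $F$, with $S$ the set of later entries.

### 3.2 Feedback Schemes

View $x$ as a tensor with mode sizes $n_1,\dots,n_D$, where $D$ is fixed. Order each mode uniformly and independently at random. A *$D$-mode scheme* uses
$$
F=L^{(D)}\otimes\cdots\otimes L^{(1)},
$$
where $L^{(d)}$ is a feedback matrix for the order of mode $d$. It may depend on that order and on $\mathcal H$ in any way. Then $F$ is a feedback matrix for the lexicographic order in which mode $D$ is most significant. The *loss* and *drift* of the scheme are
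$$
\mathcal L(F)=\mathbb E\operatorname{tr}(F^\top\mathcal HF),\qquad \rho(F)=\tfrac1N\,\mathbb E\|F\|_{\mathrm F}^2\ge1.
$$

The case $D=1$ allows arbitrary feedback in random order, including full-Hessian GPTQ with any damping. The case $D=2$ includes GPTQ-2D with any Kronecker factors. Shuffling changes only the order in which entries are visited, and leaves the storage format intact.

In the uniform model, $\rho(F)/12$ is the mean squared displacement of a weight. If the inputs and outputs lie in an interval of length $2^b$, then $\rho(F)\le12\cdot4^b$. Bounded drift does not bound the condition number. Appendix B gives Hessians on which GPTQ has average drift at most $2$ and beats nearest rounding by a factor of order $N/\log N$.

The cases $D=1$ and $D=2$ can be far apart. Take $\mathcal H=\operatorname{vec}(I_n)\operatorname{vec}(I_n)^\top$. Every two-mode scheme has loss $\mathbb E\|L^{(1)\top}L^{(2)}\|_{\mathrm F}^2\ge n$, because the product has determinant one. A one-mode scheme can cancel the error of each diagonal entry on the next diagonal entry. Its loss is $1$ and its drift is at most $2$.

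### 3.3 Access to the Hessian

A *product of size $|S|$* computes $\mathcal H_{S,S}v$ for a chosen set $S$ and vector $v$. We say that $\mathcal H$ has *unit cost* $c\ge1$ if every such product takes $O(c|S|)$ operations.

**Kronecker sums.** Let $\mathcal H=\sum_{k=1}^rH_k\otimes G_k$, where only the sum must be positive semidefinite. Write $v$ as an $m\times n$ matrix $V$ supported on $S$. As in GPTQ-2D, we accumulate the nonzero columns of a buffer $C=G_kV$, with $O(m)$ work per entry of $S$. Each required entry of $CH_k^\top$ then takes $O(n)$ work. Thus $c=r(m+n)$.

**Fisher matrices.** Suppose we store the input $a_t$ and output gradient $g_t$ of $T$ tokens. Let $\mathcal H=\sum_Q\operatorname{vec}(\nabla_Q)\operatorname{vec}(\nabla_Q)^\top$ with $\nabla_Q=\sum_{t\in Q}g_ta_t^\top$. The groups $Q$ partition the tokens, for example into sequences. Computing one entry of every $\nabla_Q$ takes $O(T)$ work in total, so $c=T$. The same holds for all linear layers jointly, including the cross-layer terms.

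**Explicit matrices.** A matrix with at most $c$ nonzeros per row has unit cost $c$.

Diagonal damping and fixed per-entry grid scales preserve the unit cost.

## 4 Theoretical Results

Sections 4.1–4.3 develop the ingredients of GPTQ-FH. Section 4.4 gives the algorithm and its guarantee. Section 4.5 compares costs, and Section 4.6 states the lower bound.

### 4.1 A Spectral Bound on the Loss

Put $\Lambda=\prod_{d=1}^D2\ln(n_d+1)$.

**Lemma 1.** *Every $D$-mode scheme satisfies $\mathcal L(F)\ge(\operatorname{tr}\mathcal H^{1/2})^2/(N\Lambda)$.*

*Proof.* Consider one mode, of size $n$ and with feedback matrix $L$. Let $0<\nu_1\le\dots\le\nu_n$ be the eigenvalues of $\mathbb ELL^\top$. Let $P$ be the orthogonal projection onto its first $t$ eigenvectors.

Any $j$ columns of $P$ span a subspace of its range of dimension at most $j$. Hence $\sum_{i\notin S}\operatorname{res}_P(i\mid S)\ge t-j$ whenever $|S|=j$. Given the set $S$ of the last $j$ indices, the index just before them is uniform outside $S$. Its column $f$ of $L$ therefore has $\mathbb Ef^\top Pf\ge(t-j)/n$ for $j<t$. Summing gives
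$$
t\nu_t\ge\mathbb E\operatorname{tr}(L^\top PL)\ge\frac{t(t+1)}{2n}.
$$
Thus $\sum_t\nu_t^{-1}\le2n\sum_{t=1}^n(t+1)^{-1}\le2n\ln(n+1)$.

By independence, $\Sigma=\mathbb EFF^\top$ is the Kronecker product of these matrices over all modes. So $\operatorname{tr}\Sigma^{-1}\le N\Lambda$. The Cauchy–Schwarz inequality gives
$$
(\operatorname{tr}\mathcal H^{1/2})^2\le\|\mathcal H^{1/2}\Sigma^{1/2}\|_{\mathrm F}^2\,\|\Sigma^{-1/2}\|_{\mathrm F}^2\le\mathcal L(F)\,N\Lambda.\qquad\square
$$

### 4.2 Rounding in Few Stages

Label each index of a mode by the number of indices after it. Each entry then has a label $\mathbf t=(t_1,\dots,t_D)$ with $0\le t_d<n_d$. For $\varepsilon\in(0,1]$, define cut points
$$
\kappa_0=0,\qquad\kappa_{j+1}=\lfloor(1+\varepsilon)(\kappa_j+1)\rfloor.
$$
Let $\varphi(t)$ be the largest cut point at most $t$, and apply $\varphi$ to labels coordinatewise.

A *stage* consists of all entries with the same $\varphi(\mathbf t)$. We process stages in decreasing lexicographic order of $(\varphi(t_D),\dots,\varphi(t_1))$. Since $\kappa_1\ge1$ and $\kappa_{j+1}\ge(1+\varepsilon)\kappa_j$, there are $O((\varepsilon^{-1}\log N)^D)$ stages. Let $S(i)$ be the set of entries in stages later than that of $i$.

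**Lemma 2.** *Let $A\succeq0$ be fixed. Let $F$ be any feedback matrix for the shuffled lexicographic order, possibly depending on that order. Then*
$$
\mathbb E\sum_i\operatorname{res}_A(i\mid S(i))\le(1+\varepsilon)^D\,\mathbb E\operatorname{tr}(F^\top AF).
$$

*Proof.* We refer to entries by their labels. For $\mathbf u\le\mathbf t$ coordinatewise, let
$$
\mathcal T(\mathbf u,\mathbf t)=\bigcup_{d=1}^D\{\mathbf v : v_d<u_d,\ v_{d'}=t_{d'}\text{ for all }d'>d\}.
$$
The set $\mathcal T(\mathbf t,\mathbf t)$ contains exactly the entries after $\mathbf t$ in the lexicographic order. Define $a(\mathbf t)=\mathbb E\operatorname{res}_A(\mathbf t\mid\mathcal T(\mathbf t,\mathbf t))$. Then $\sum_{\mathbf t}a(\mathbf t)\le\mathbb E\operatorname{tr}(F^\top AF)$.

Swap the labels $u_d$ and $t_d$ in every mode. This preserves the distribution of the orders. It maps $\mathbf u$ to $\mathbf t$ and $\mathcal T(\mathbf u,\mathbf u)$ onto $\mathcal T(\mathbf u,\mathbf t)$. Hence
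$$
\mathbb E\operatorname{res}_A(\mathbf t\mid\mathcal T(\mathbf u,\mathbf t))=a(\mathbf u).
$$
Enlarging a set cannot increase a residual. Since $\mathcal T(\mathbf u,\mathbf t)\subseteq\mathcal T(\mathbf t,\mathbf t)$, the function $a$ is nonincreasing in each coordinate. Since $\mathcal T(\varphi(\mathbf t),\mathbf t)\subseteq S(\mathbf t)$, we also have $\mathbb E\operatorname{res}_A(\mathbf t\mid S(\mathbf t))\le a(\varphi(\mathbf t))$.

It remains to show $\sum_{\mathbf t}a(\varphi(\mathbf t))\le(1+\varepsilon)^D\sum_{\mathbf t}a(\mathbf t)$. We treat one coordinate at a time. A nonnegative nonincreasing function of $t$ is a nonnegative combination of indicators $\mathbf 1[t\le v]$. Such an indicator sums to $v+1$. After composition with $\varphi$, its sum is at most the first cut point above $v$, which is at most $(1+\varepsilon)(v+1)$. $\square$

### 4.3 Damped Feedback

Each stage needs one linear solve. The damping permitted by Lemma 1 can be about $N$ times smaller than the mean diagonal of $\mathcal H$. The standard bound for accelerated coordinate descent (Lee and Sidford, 2013) is then $\tilde O(N^{3/2})$ updates, which is quartic work for a Kronecker sum. We need a faster solver.

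For $M\succeq0$, put $\Pi_M(\lambda)=M(M+\lambda I)^{-1}$. For $\mu>0$ and $\Gamma\ge1$, call $(M,\mu)$ *$\Gamma$-bounded* if
$$
\operatorname{tr}\Pi_M(\lambda)\le\Gamma\sqrt{\mu/\lambda}\qquad\text{for all }\lambda\ge\mu.\tag{3}
$$
By eigenvalue interlacing, this property passes to principal submatrices. Since $\operatorname{tr}\Pi_M(\|M\|)\ge1/2$ for $M\ne0$, it also implies
$$
\|M\|\le4\Gamma^2\mu.\tag{4}
$$

For $1\le s\le\sqrt\Gamma$, a computation is *$(\Gamma,s)$-cheap* if it makes $\tilde O(\Gamma/s)$ products of total size $\tilde O(\Gamma)$ and $\tilde O(s\Gamma)$ other operations. Here $\tilde O$ hides polylogarithmic factors in $\Gamma$, the inverse accuracy, and the inverse failure probability.

**Lemma 3.** *Let $M$ have at most $\Gamma$ rows, and let $(M,\mu)$ be $\Gamma$-bounded. Let $\xi,\beta\in(0,1/2]$. With probability at least $1-\beta$, we can build a symmetric operator $R$ with*
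$$
(1-\xi)\,\Pi_M(\mu)\preceq R\preceq\Pi_M(\mu),
$$
*such that building $R$ and each application of $R$ are $(\Gamma,s)$-cheap.*

**Lemma 4.** *Let $\Gamma\ge N$. With probability at least $1-\beta$, a $(\Gamma,s)$-cheap computation finds $0<\mu\le(\operatorname{tr}\mathcal H^{1/2}/\Gamma)^2$ such that $(\mathcal H,\mu)$ is $128\Gamma$-bounded.*

Section 5 proves Lemma 3, and Appendix A proves Lemma 4.

### 4.4 GPTQ-FH Algorithm

> **Algorithm 1: GPTQ-FH**
>
> **Input:** weights $x$, products with $\mathcal H$, mode sizes $n_1,\dots,n_D$, parameters $\varepsilon\in(0,1]$, $\rho\ge1$, $s\in[1,\sqrt N]$
>
> **Output:** rounded weights in $\mathbb Z^N$
>
> 1. Set $\Gamma\gets N\sqrt{\rho\Lambda/\varepsilon}$ and $\xi\gets(512\Gamma)^{-3}$.
> 2. Find $\mu$ by Lemma 4.
> 3. Shuffle each mode, form the stages, and set $y\gets x$.
> 4. **For** each stage $\mathcal I$, with $S$ the set of entries in later stages:
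>    - Round all of $y_{\mathcal I}$ to $z_{\mathcal I}$, and set $e_{\mathcal I}\gets z_{\mathcal I}-y_{\mathcal I}$.
>    - Build $R$ for $(\mathcal H_{S,S},\mu)$ by Lemma 3, with bound $128\Gamma$ and accuracy $\xi$.
>    - Set $y_S\gets y_S-\mu^{-1}(I-R)\,\mathcal H_{S,\mathcal I}\,e_{\mathcal I}$.
> 5. **Return** whichever of $z$ and the nearest rounding $\lfloor x\rceil$ has smaller loss.

We choose the failure probabilities of all calls so that they sum to at most $1/(3\Gamma^2)$. If a call exceeds its cost bound, the algorithm stops and returns $\lfloor x\rceil$.

**Theorem 1.** *For every $\mathcal H\succeq0$ and every $D$-mode scheme $F$ with drift at most $\rho$, the output $z$ of Algorithm 1 satisfies*
$$
\mathbb E\|z-x\|_{\mathcal H}^2\le(1+\varepsilon)^{D+3}\,\sigma^2\mathcal L(F).
$$
*The algorithm has $O((\varepsilon^{-1}\log N)^D)$ stages. With $N'=N\sqrt\rho\,\varepsilon^{-D-1/2}$, it makes $\tilde O(N'/s)$ products of total size $\tilde O(N')$ and $\tilde O(sN')$ other operations. The hidden factors are polylogarithmic in $N\rho/\varepsilon$ and do not depend on $\mathcal H$.*

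*Proof.* Each stage builds and applies one operator $R$. It makes one further product to compute $\mathcal H_{S,\mathcal I}e_{\mathcal I}$. The costs thus follow from Lemmas 3 and 4.

Put $\bar\mu=(\operatorname{tr}\mathcal H^{1/2}/\Gamma)^2$. By Lemma 1,
$$
\bar\mu N\le\bar\mu\rho N=\frac{\varepsilon\,(\operatorname{tr}\mathcal H^{1/2})^2}{N\Lambda}\le\varepsilon\mathcal L(F).\tag{5}
$$

Let $\mathcal E$ be the event that all calls succeed, and put $A=\mathcal H+\mu I$. On $\mathcal E$, step 4 performs error feedback with a matrix $\hat F$. Its column $\hat f_i$ equals $1$ at $i$, equals $-\mu^{-1}(I-R)\mathcal H_{S,i}$ on $S=S(i)$, and vanishes elsewhere. Both $\mathcal E$ and $\hat F$ are independent of $x$ and of the rounding coins.

We have $A_{S,S}^{-1}=\mu^{-1}(I-\Pi_{\mathcal H_{S,S}}(\mu))$ and $A_{S,i}=\mathcal H_{S,i}$. So $\hat f_i$ differs from the minimizer for $\operatorname{res}_A(i\mid S)$ by a vector of norm at most $\xi\|\mathcal H\|/\mu$. This vector is supported on $S$, so it is $A$-orthogonal to the minimizer. Eq. (4) gives $\|A\|\le2^{17}\Gamma^2\mu$. Therefore
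$$
\hat f_i^\top A\hat f_i\le\operatorname{res}_A(i\mid S(i))+\xi^2\|A\|^3/\mu^2\le\operatorname{res}_A(i\mid S(i))+\mu.
$$

The damping is chosen before the orders, so Lemma 2 applies for each value $\mu\le\bar\mu$. Together with Eq. (2) and $\mathcal H\preceq A$, it gives
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|z-x\|_{\mathcal H}^2\big]\le\sigma^2\Big((1+\varepsilon)^D\big(\mathcal L(F)+\bar\mu\rho N\big)+\bar\mu N\Big).\tag{6}
$$
Step 5 can only lower the loss.

Outside $\mathcal E$, the loss is at most that of $\lfloor x\rceil$. This is at most $N\|\mathcal H\|/4\le N\Gamma^2\bar\mu/4$. Failures thus add at most $\bar\mu N/12\le\sigma^2\bar\mu N$ to the expectation. By Eqs. (5) and (6), the total is at most
$$
\big((1+\varepsilon)^{D+1}+2\varepsilon\big)\sigma^2\mathcal L(F)\le(1+\varepsilon)^{D+3}\sigma^2\mathcal L(F).\qquad\square
$$

### 4.5 Costs and Variants

We take $s=\min(c,\sqrt N)$, divide $\varepsilon$ by a constant, and keep the better of the runs with $D=1$ and $D=2$.

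**Corollary 1.** *Let $\mathcal H$ have unit cost $c$, and fix $\varepsilon$ and $\rho$. With $\tilde O(cN)$ work, GPTQ-FH attains expected loss at most $(1+\varepsilon)\sigma^2\mathcal L(F)$ for all one-mode and two-mode schemes $F$ with drift at most $\rho$. For a sum of $r$ Kronecker products, it takes $\tilde O(rmn(m+n))$ work and makes $\tilde O(\sqrt{mn})$ products.*

**Table 1.** Work for an $n\times n$ layer at fixed $\varepsilon$ and $\rho$. Fast matrix multiplication lowers the cost of a dense factorization, but not below $n^4$.

| Hessian | GPTQ-2D | Forming and factoring $\mathcal H$ | GPTQ-FH |
|---|---|---|---|
| One Kronecker product | $O(n^3)$ | $O(n^6)$ | $\tilde O(n^3)$ |
| Sum of $r$ Kronecker products | not applicable | $O(rn^4+n^6)$ | $\tilde O(rn^3)$ |
| Fisher matrix of $T$ tokens | not applicable | $O(Tn^4+n^6)$ | $\tilde O(Tn^2)$ |
| Explicit dense matrix | not applicable | $O(n^6)$ | $\tilde O(n^4)$ |

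As with GPTQ, extra damping controls the displacement of our output. Theorem 1 for $\mathcal H+\lambda I$ gives
$$
\mathbb E\|z-x\|_{\mathcal H}^2+\lambda\,\mathbb E\|z-x\|^2\le(1+\varepsilon)^{D+3}\sigma^2\big(\mathcal L(F)+\lambda\rho N\big).
$$
For $\lambda=\varepsilon\mathcal L(F)/(\rho N)$, the loss bound grows by a factor $1+\varepsilon$, and the mean squared displacement is $O(\rho/\varepsilon)$.

### 4.6 Lower Bound

With $s=\sqrt N$ and fixed $\varepsilon$ and $\rho$, Algorithm 1 makes $\tilde O(\sqrt N)$ products. This cannot be improved beyond logarithmic factors, even with products of full size and unlimited computation.

**Theorem 2.** *Suppose a randomized algorithm accesses $\mathcal H$ through at most $q$ adaptive products. Suppose that in the uniform model its expected loss is at most $C\sigma^2\mathcal L(F)$, where $C\ge1$, for every $\mathcal H$ and every one-mode scheme $F$ with drift at most $16$. Then*
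$$
(q+2)^2\ge\frac{N}{11\,C\,(1+\ln N)}.
$$

Appendix B gives the proof. A general-purpose method that uses only full products thus needs about $n$ of them for a square layer. GPTQ-FH avoids their cost by making most of its products small.

## 5 Efficient Feedback Solver

This section proves Lemma 3. Section 5.1 samples nested sets whose size bounds halve from level to level. Section 5.2 builds a recursion with exactly two calls per level. Section 5.3 implements it with products.

We use two standard facts. Let $M$ be $N\times N$, let $B=M^{1/2}$ have columns $b_i$, and write $\Pi=\Pi_M$. The matrix $B$ appears only in the analysis.

**Fact 1** (Avron and Toledo, 2011). *For $P\succeq0$, the mean of $g^\top Pg$ over $O(\log(1/\beta))$ independent standard Gaussian vectors lies in $[\frac12\operatorname{tr}P,\,2\operatorname{tr}P]$ with probability at least $1-\beta$.*

**Fact 2** (ridge leverage sampling; Cohen et al., 2017). *Let $\eta\in(0,1)$. Include each $i$ in $S$ independently with probability $p_i>0$, where $p_i\ge\min\{1,\,C_0\eta^{-2}\log(2N/\beta)\,\Pi(\lambda)_{i,i}\}$ for an absolute constant $C_0$. With probability at least $1-\beta$,*
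$$
(1-\eta)(M+\lambda I)\preceq\lambda I+\sum_{i\in S}\frac{b_ib_i^\top}{p_i}\preceq(1+\eta)(M+\lambda I).
$$

In this form, Fact 2 is the matrix Bernstein inequality (Tropp, 2012) for the vectors $(M+\lambda I)^{-1/2}b_i$. Their squared norms are $\Pi(\lambda)_{i,i}$, and their outer products sum to at most $I$.

The construction involves $\operatorname{poly}(\Gamma)$ random events. We split $\beta$ among them and assume below that all succeed.

### 5.1 Nested Samples

Set
$$
K=\lceil\log_3(4\Gamma^2)\rceil,\quad J=\lceil\log_2(\Gamma/s)\rceil,\quad\eta=\frac1{40K},\quad\theta=\frac{1-\eta}{1+\eta},\quad\alpha=4\theta^4,
$$
and let $\lambda_k=\alpha^k\mu$. Then $3\le\alpha\le4$ and $J\le K$, and Eq. (4) gives $\|M\|\le\lambda_K$. Since $\theta^{2K}\ge1-4\eta K\ge1/2$,
$$
\alpha^{-t/2}\le2^{1-t}\qquad(0\le t\le J).\tag{7}
$$
We may decrease $\xi$ so that $\xi^2\le2^{-K}$.

For $\ell=K,K-1,\dots,0$, we build an operator $R_\ell$ with
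$$
(1-\xi)\,\Pi(\lambda_\ell)\preceq R_\ell\preceq\Pi(\lambda_\ell).\tag{8}
$$
The required operator is $R_0$. Each $R_\ell$ uses fresh randomness and estimates obtained from $R_{\ell+1},\dots,R_K$.

Once $R_j$ is built, we apply it to $\tilde O(1)$ Gaussian vectors $g$. Let $w_{i,j}$ be $2\xi^2$ plus four times the mean of $(R_jg)_i^2$. By Fact 1, that mean is within a factor $2$ of $\|(R_j)_{:,i}\|^2$. Eq. (8) gives $\|R_j-\Pi(\lambda_j)\|\le\xi$ and $\operatorname{tr}R_j^2\le\operatorname{tr}\Pi(\lambda_j)$. Hence, by Eq. (3),
$$
w_{i,j}\ge\big(\Pi(\lambda_j)^2\big)_{i,i},\qquad\sum_iw_{i,j}\le8\operatorname{tr}\Pi(\lambda_j)+2N\xi^2\le10\,\Gamma\sqrt{\mu/\lambda_j}.\tag{9}
$$

Now fix $\ell$. For $\ell\le k\le\ell+J$, define
$$
\tau_{i,k}=\frac{4\lambda_\ell}{\lambda_k}+16\sum_{j=\ell+1}^K\min\{1,\lambda_j/\lambda_k\}\,w_{i,j}.
$$
We claim that $\tau_{i,k}\ge\Pi(\lambda_k)_{i,i}$. By Eq. (9), it suffices to check for every eigenvalue $h\in[0,\lambda_K]$ that
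$$
\frac h{h+\lambda_k}\le\frac{4\lambda_\ell}{\lambda_k}+16\sum_{j=\ell+1}^K\min\{1,\lambda_j/\lambda_k\}\Big(\frac h{h+\lambda_j}\Big)^2.
$$
If $h<\lambda_{\ell+1}$, the first term suffices. Otherwise some $j\in\{\ell+1,\dots,K\}$ has $\lambda_j\le h\le4\lambda_j$. Its term is at least $4\min\{1,\lambda_j/\lambda_k\}$, which suffices.

Eqs. (7) and (9) also give
$$
\sum_i\tau_{i,k}\le4\Gamma\frac{\lambda_\ell}{\lambda_k}+160\,\Gamma\sqrt{\frac\mu{\lambda_k}}\sum_j\alpha^{-|j-k|/2}=O\big(\Gamma2^{\ell-k}\big).
$$

Let $p_{i,k}$ be the probability in Fact 2 with $\tau_{i,k}$ in place of $\Pi(\lambda_k)_{i,i}$. Draw independent uniform variables $U_i\in[0,1]$, and put $S_k=\{i:U_i\le p_{i,k}\}$. Since $\tau_{i,k}$ is nonincreasing in $k$, these sets are nested. A Chernoff bound gives
$$
S_\ell\supseteq\dots\supseteq S_{\ell+J},\qquad|S_k|=\tilde O\big(\Gamma2^{\ell-k}\big).\tag{10}
$$
Write $P_k=M+\lambda_kI$. By Fact 2,
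$$
A_k=\frac1{1+\eta}\Big(\lambda_kI+\sum_{i\in S_k}\frac{b_ib_i^\top}{p_{i,k}}\Big)\qquad\text{satisfies}\qquad\theta P_k\preceq A_k\preceq P_k.\tag{11}
$$

### 5.2 Two Calls per Level

Put $\delta=\eta\theta/\alpha$ and $Z_{\ell+J}=\theta A_{\ell+J}^{-1}$. For $k=\ell+J-1,\dots,\ell$, define
$$
Z_k=\frac{4\theta}{(1+\delta)^2}\Big((1+\delta)Z_{k+1}-Z_{k+1}A_kZ_{k+1}\Big).\tag{12}
$$
We show by downward induction that
$$
\eta P_k^{-1}\preceq Z_k\preceq P_k^{-1}.\tag{13}
$$
For $k=\ell+J$, this follows from Eq. (11).

For the inductive step, Eq. (11) and $P_k\preceq P_{k+1}\preceq\alpha P_k$ give $\delta A_k^{-1}\preceq Z_{k+1}\preceq A_k^{-1}$. The eigenvalues $t$ of $A_k^{1/2}Z_{k+1}A_k^{1/2}$ thus lie in $[\delta,1]$. On this interval, $\delta\le t(1+\delta-t)\le(1+\delta)^2/4$. Hence
$$
\frac{4\theta\delta}{(1+\delta)^2}A_k^{-1}\preceq Z_k\preceq\theta A_k^{-1}.
$$
The left coefficient equals $\eta/(\theta(1+\delta))^2$. It is at least $\eta$, since $\theta(1+\delta)\le\theta(1+\eta)<1$. Eq. (11) now yields Eq. (13).

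The weak lower bound in Eq. (13) is deliberate. A scaled Newton step improves a large condition number by almost exactly $4$. Each level can therefore divide the damping by almost $4$ with only two calls, and no constant factor accumulates over the levels.

We reach high accuracy by Richardson iteration at the top level only. With $t_*=\lceil\eta^{-1}\ln(1/\xi)\rceil$, let
$$
Z=\sum_{t=0}^{t_*-1}(I-Z_\ell P_\ell)^tZ_\ell,\qquad R_\ell=BZB.
$$
Then $P_\ell^{1/2}ZP_\ell^{1/2}=I-(I-P_\ell^{1/2}Z_\ell P_\ell^{1/2})^{t_*}$. By Eq. (13), $(1-\xi)P_\ell^{-1}\preceq Z\preceq P_\ell^{-1}$. Since $BP_\ell^{-1}B=\Pi(\lambda_\ell)$, this proves Eq. (8).

### 5.3 Implementation with Products

We represent operators in the form $\zeta I+BWB$ and call $W$ the *core*. The core of $A_k$ is diagonal and supported on $S_k$.

At the last level, write $S=S_{\ell+J}$, $\lambda=\lambda_{\ell+J}$, and $\Delta=\operatorname{diag}(p_{i,\ell+J})_{i\in S}$. The Woodbury identity gives
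$$
A_{\ell+J}^{-1}=\frac{1+\eta}\lambda\Big(I-B_{:,S}(M_{S,S}+\lambda\Delta)^{-1}B_{S,:}\Big).
$$
Here $|S|=\tilde O(s)$. We read $M_{S,S}$ with $|S|$ products and compute the inverse once, with $\tilde O(s^3)$ operations. This is $(\Gamma,s)$-cheap because $s^2\le\Gamma$.

The product $(\zeta I+BWB)(\zeta'I+BW'B)$ has scalar part $\zeta\zeta'$. Its core maps $v$ to
$$
\zeta u+W(\zeta'v+Mu),\qquad\text{where }u=W'v.\tag{14}
$$
If both cores are supported on $S_k\times S_k$, so is the new core, and Eq. (14) needs only $M_{S_k,S_k}$. Since the sets are nested, $Z_k$ therefore has a core $W_k$ supported on $S_k\times S_k$.

To apply $W_k$, we first compute $W_{k+1}v$. We then use Eq. (14) for $A_kZ_{k+1}$ and again for $Z_{k+1}(A_kZ_{k+1})$, and combine the results as in Eq. (12). This takes two applications of $W_{k+1}$ and two products of size $|S_k|$.

One application of $W_\ell$ thus visits level $k$ exactly $2^{k-\ell}$ times. It makes $O(2^J)=O(\Gamma/s)$ products. By Eq. (10), their total size is $O(\sum_k2^{k-\ell}|S_k|)=\tilde O(\Gamma)$. The last level adds $2^J\,\tilde O(s^2)=\tilde O(s\Gamma)$ operations.

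Finally, $(\zeta I+BWB)Bu=B(\zeta u+WMu)$ and $P_\ell Bu=BP_\ell u$. We can thus compute $u$ with $ZBv=Bu$ using $t_*$ applications of $W_\ell$ and $O(t_*)$ further products. Then $R_\ell v=Mu$.

The construction builds $K+1$ operators and applies each $\tilde O(1)$ times. It is therefore $(\Gamma,s)$-cheap, which proves Lemma 3. $\square$

## 6 Conclusion

Near-cubic adaptive rounding does not require the Hessian to be one Kronecker product. GPTQ-FH attains the loss of random-order, bounded-drift GPTQ under the full Hessian at nearly the cost of one Hessian–vector product. It uses a nearly optimal number of products.

The guarantee concerns the expected loss, and the rounded values can differ from GPTQ's. It does not cover clipping or orders chosen from the Hessian. The logarithmic factors are large, and we have not implemented the algorithm. Its performance on language models remains to be measured.

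## Appendix A. Proof of Lemma 4

Write $f(\lambda)=\operatorname{tr}\Pi_{\mathcal H}(\lambda)$. By Fact 1, we find $\mu_0\in[\operatorname{tr}\mathcal H,\,4\operatorname{tr}\mathcal H]$. Then $1/8\le f(\mu_0)\le1$. Define
$$
\mu_j=4^{-j}\mu_0,\qquad\gamma_j=\max_{0\le i\le j}2^{j-i}f(\mu_i).
$$
We have $\gamma_0\le1$ and $\gamma_j\ge2^j/8$. Since $f(\lambda/4)\le4f(\lambda)$, we also have $\gamma_{j+1}\le4\gamma_j$.

The pair $(\mathcal H,\mu_j)$ is $8\gamma_j$-bounded. Indeed, for $\lambda\in[\mu_i,\mu_{i-1}]$ with $1\le i\le j$,
$$
f(\lambda)\sqrt{\lambda/\mu_j}\le2^{j-i+1}f(\mu_i)\le2\gamma_j.
$$
For $\lambda\ge\mu_0$, the bound $f(\lambda)\le\mu_0/\lambda$ gives $f(\lambda)\sqrt{\lambda/\mu_j}\le2^j\le8\gamma_j$.

For $j=0,1,\dots$, apply Lemma 3 to $(\mathcal H,\mu_j)$ with bound $128\Gamma$ and accuracy $1/2$. Estimate the trace of the resulting operator by Fact 1. The estimate lies in $[f(\mu_j)/4,\,2f(\mu_j)]$. Substituting these estimates into $\gamma_j$ gives $\tilde\gamma_j\in[\gamma_j/4,\,2\gamma_j]$. Return $\mu=\mu_j$ for the first $j$ with $\tilde\gamma_j\ge\Gamma$.

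Every visited $j\ge1$ has $\gamma_j\le4\gamma_{j-1}\le16\tilde\gamma_{j-1}<16\Gamma$. By induction, all visited pairs are $128\Gamma$-bounded and all calls to Lemma 3 are valid. The search stops within $O(\log\Gamma)$ steps because $\tilde\gamma_j\ge2^j/32$. We split $\beta$ among these steps.

Finally, $h/(h+\lambda)\le\frac12\sqrt{h/\lambda}$ for all $h\ge0$. At the last step, therefore,
$$
\Gamma\le2\gamma_j\le\operatorname{tr}\mathcal H^{1/2}/\sqrt{\mu_j}.\qquad\square
$$

## Appendix B. Proof of Theorem 2

We may assume $q\le N-2$. Let $\nu=N+2$, let $G\in\mathbb R^{N\times\nu}$ have independent standard Gaussian entries, and put $\mathcal H=(GG^\top)^{-1}$. We use two classical facts (Muirhead, 1982).

- The lower Cholesky factor of $GG^\top$ has independent entries. Those below the diagonal are standard Gaussian, and the square of the $k$-th diagonal entry is $\chi^2_{\nu-k+1}$.
- A positive definite $k\times k$ matrix $Y$ has density proportional to $(\det Y)^{-(\nu'+k+1)/2}e^{-\operatorname{tr}(\Psi Y^{-1})/2}$ exactly when $Y^{-1}$ is Wishart with $\nu'$ degrees of freedom and scale $\Psi^{-1}$. In that case, $\mathbb E\operatorname{tr}(\Psi Y^{-1})=\nu'k$.

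**GPTQ has small loss and drift.** In any order, GPTQ's feedback matrix $F$ is the Cholesky factor of $\mathcal H^{-1}$ with each column divided by its diagonal entry. Since $\mathbb E[1/\chi^2_k]=1/(k-2)$,
$$
\mathbb E\operatorname{tr}(F^\top\mathcal HF)=\sum_{k=1}^N\frac1{N+1-k}\le1+\ln N,\qquad\mathbb E\|F\|_{\mathrm F}^2=N+\sum_{k=1}^N\frac{N-k}{N+1-k}\le2N.
$$
For comparison, $F=I$ gives $\mathbb E\operatorname{tr}\mathcal H=N$.

Let $\mathcal G$ be the event, determined by $\mathcal H$, that random-order GPTQ has $\mathcal L(F)\le8(1+\ln N)$ and $\rho(F)\le16$. Markov's inequality gives $\Pr(\mathcal G)\ge3/4$.

**Adaptive products reveal no direction of very low curvature.** Fix $x$ and the algorithm's random seed. We may assume that all products have full size and that the query vectors are orthonormal. Append a query so that $z-x$ lies in the span of the $p=q+1$ queries. Complete them to an orthonormal basis determined by the responses, and in this basis write
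$$
\mathcal H=\begin{pmatrix}A&AV^\top\\ VA&Y+VAV^\top\end{pmatrix},\qquad A\in\mathbb R^{p\times p}.
$$
The responses determine $A$ and $V$.

Each query conjugates the unrevealed trailing block by an orthogonal matrix that depends only on earlier responses. It then reveals the first row of that block. By Fubini's theorem, the revealed rows and the final trailing block parametrize the symmetric matrices and preserve Lebesgue measure. The conditional density of $Y$ given the responses is therefore proportional to the density of $\mathcal H$, which is invariant under changes of orthonormal basis. Moreover,
$$
\det\mathcal H=\det A\,\det Y,\qquad\operatorname{tr}\mathcal H^{-1}=\operatorname{tr}A^{-1}+\operatorname{tr}\big((I+VV^\top)Y^{-1}\big).
$$
So $Y$ conditionally has the density in the second fact, with $k=N-p$, $\nu'=\nu+p$, and $\Psi=I+VV^\top$. Taking expectations in the trace identity gives, for every adaptive strategy,
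$$
\mathbb E\operatorname{tr}A^{-1}=\nu N-(\nu+p)(N-p)=p(p+2)<(q+2)^2.
$$

**Comparison.** Since $z-x$ lies in the span of the queries,
$$
\|z-x\|_{\mathcal H}^2\ge\frac{\operatorname{dist}(x,\mathbb Z^N)^2}{\operatorname{tr}A^{-1}}.
$$
The Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_{\mathcal G}/\operatorname{tr}A^{-1}]\ge\Pr(\mathcal G)^2/(q+2)^2$. We now average over the seed and over $x$, for which $\mathbb E\operatorname{dist}(x,\mathbb Z^N)^2=N/12$. The assumed guarantee applies on $\mathcal G$, so
$$
\frac N{12}\cdot\frac{\Pr(\mathcal G)^2}{(q+2)^2}\le\mathbb E\big[\mathbf 1_{\mathcal G}\|z-x\|_{\mathcal H}^2\big]\le\Pr(\mathcal G)\cdot\frac{8C(1+\ln N)}{12}.
$$
With $\Pr(\mathcal G)\ge3/4$, this gives $(q+2)^2\ge3N/\big(32C(1+\ln N)\big)$, which implies the claim. $\square$
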